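# Limited independence and Glauber dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-update Glauber dynamics chooses its sites independently. Systematic scan uses no random choice of sites, and on $n$ sites it can be slower by a factor of order $n^2$. We determine how much independence the sequence of sites needs in order to reproduce the $L^2$ behaviour of random updates on every spin system.

Suppose that the single-site updates are reversible with non-negative eigenvalues, as heat-bath updates are. We show that every $k$-wise independent sequence with $k=O(\log\log n+\log\varepsilon^{-1})$ gives, at all times, a transition operator within $\varepsilon$ of that of random updates in $L^2(\pi)$ operator norm. No condition on the influences between sites is needed.

This order of independence is necessary. For $3\le k\le c\log\log n$ we construct a $k$-wise independent sequence and a heat-bath system, with a large finite set of spins, whose random-update relaxation time is at most $2n$. The sequence leaves some observable almost unchanged for $n^{1+2^{-O(k)}}$ steps. For time-averaged convergence, an upper bound shows that this doubly exponential dependence on $k$ has the correct form.

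## 1 Introduction

A *spin system* has sites $[n]=\{1,\dots,n\}$, where $n\ge2$, a finite set $C$ of spins, and a distribution $\pi$ on $C^n$. Let $\Omega$ be the support of $\pi$. Each site $j$ has a transition matrix $P^{[j]}$ on $\Omega$ which changes only the spin at $j$ and preserves $\pi$. Norms are those of $L^2(\pi)$, and an *observable* is a function of mean zero and norm one. We write $\lg$ for $\log_2$.

We call the updates *positive* if each $P^{[j]}$ is reversible with respect to $\pi$ and has non-negative eigenvalues. Heat-bath updates, which resample a spin from its conditional distribution, are orthogonal projections and hence positive. The lazy version of any reversible update is also positive.

*Random-update* Glauber dynamics has transition matrix $P=\frac1n\sum_jP^{[j]}$. We denote its spectral gap by $\gamma$. More generally, a *schedule* is a random sequence of sites $w_1,w_2,\dots$, chosen independently of the initial configuration and of the randomness inside the updates. Put
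$$S_t=P^{[w_t]}\cdots P^{[w_1]}.$$
If the updates are reversible and the initial configuration has density $f$ with respect to $\pi$, then after $t$ updates it has density $S_tf$ given the schedule, and density $\mathbb E S_tf$ overall.

A schedule is *$k$-wise independent* if any $k$ of its terms are independent and uniform on $[n]$. The fully independent schedule has $\mathbb E S_t=P^t$. At the other extreme is *systematic scan*, which repeats one fixed ordering of the sites.

Dyer, Goldberg and Jerrum [5] studied when results about random updates carry over to systematic scan. They showed that every scan order mixes rapidly if the total influence of each site is bounded away from 1. Many later results of this kind are known under other hypotheses on the system; see Blanca and Rafid [3] and the references there.

Some hypothesis is needed. Examples of Roberts and Rosenthal [11] and of He, De Sa, Mitliagkas and Ré [7] show that every scan order can be slower than random updates by a factor of order $n^2$. Gaitonde and Mossel [6] proved that this is the worst case for heat-bath relaxation times (see also Kwon [10]). Their bound extends to other sufficiently regular sequences, again with a polynomial loss. Sun and Ye [14] found the same gap for coordinate descent.

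Here we leave $\pi$ unrestricted and place the hypothesis on the schedule. We ask two questions.

1. For which $k$ does every $k$-wise independent schedule behave like random updates on every spin system?
2. How much can be lost when $k$ is smaller?

Our first theorem shows that very little independence is enough, however slowly the system mixes and however long it is run.

**Theorem 1** *Suppose that the updates are positive, that $0<\varepsilon\le\frac12$, and that the schedule is $k$-wise independent with*
$$k\ge 2\lg\lg n+4\lg\varepsilon^{-1}+36 .$$
*Then, for every $T$,*
$$\|\mathbb E S_T-P^T\|\le\varepsilon .$$
*Moreover, $(\mathbb E\|S_Tf\|^2)^{1/2}\le(1-\gamma)^{T/2}+\varepsilon$ for every observable $f$.*

The usual spectral bound on the mixing time therefore survives, up to a constant.

**Corollary 2** *Suppose that the updates are positive and $\gamma>0$. Let the schedule consist of independent blocks of length $\lceil2/\gamma\rceil$, each $k$-wise independent with $k\ge2\lg\lg n+48$. From any $x\in\Omega$, the dynamics is within total variation distance $\delta\in(0,1)$ of $\pi$ after $\lceil2/\gamma\rceil\,\lceil\ln(\delta^{-1}\pi(x)^{-1/2})\rceil$ updates.*

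The term $\lg\lg n$ cannot be removed, even for systems whose spectral gap has the best possible order.

**Theorem 3** *Let $n$ be sufficiently large and let $3\le k\le\frac1{100}\lg\lg n$. There are a heat-bath spin system on $n$ sites with $\Omega=C^n$ and $\gamma\ge1/(2n)$, a $k$-wise independent schedule, and an observable $f$, such that*
$$\mathbb E\|S_tf-f\|^2\le\tfrac1{100}\qquad\text{for all } t\le n^{1+2^{-50k}} .$$
*The set of spins depends on $n$ and $k$.*

The slowdown is polynomial in $n$ for each fixed $k$, and exceeds every power of $\log n$ throughout this range of $k$.

Let $k^*(n,\varepsilon)$ be the least $k\ge1$ such that $\|\mathbb ES_T-P^T\|\le\varepsilon$ for all heat-bath systems on $n$ sites, all $k$-wise independent schedules and all $T$. We obtain the answer to the first question.

**Corollary 4** *For $n\ge4$ and $0<\varepsilon\le\frac12$, $\ k^*(n,\varepsilon)=\Theta(\lg\lg n+\lg\varepsilon^{-1})$.*

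For the second question, define the *averaging time* $t_{\rm av}$ to be the least $T$ such that $\|\frac1T\sum_{t=0}^{T-1}\mathbb ES_tf\|\le\frac12$ for every observable $f$. For random positive updates it has order $1/\gamma$.

**Theorem 5** *If the updates are positive, $\gamma>0$, and the schedule is $k$-wise independent with $k\ge8$, then*
$$t_{\rm av}\le 201\,n^{300\cdot2^{-k/2}}\,\gamma^{-1}.$$

The system of Theorem 3 has $t_{\rm av}\ge\frac12n^{2^{-50k}}\gamma^{-1}$. So, for $k$ between a large constant and $\frac1{100}\lg\lg n$, the worst-case loss in averaging time is $n^{2^{-\Theta(k)}}$.

In Theorem 1 the system is fixed before the schedule is drawn. The construction behind Theorem 3 also shows that this order matters: a typical fixed sequence of polynomial length is polynomially slower than random updates on some system.

**Theorem 6** *Let $a$ be an integer with $2\le a\le\frac1{22}\lg\lg n$. For all but a fraction $o(1)$ of the sequences of $n^a$ sites, there are a heat-bath spin system with $\gamma^{-1}\le n^{a-2^{-14a}}$ and an observable $f$ such that $\|S_tf-f\|\le\frac1{10}$ for all $t\le n^a$. The system depends on the sequence.*

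The closest earlier work designs particular schedules that use few random bits. Alev and Rao [1] select sites by a walk on an expander. This uses $O(1)$ bits per update and preserves the spectral gap up to a constant, and it builds on the derandomised squaring of Rozenman and Vadhan [12]. Hoza, Pyne and Vadhan [8] show that a recursive expander construction fools products of $T$ permutation matrices of any dimension. For a binary alphabet its seed length is $O(\log T\,(\log\log T+\log\varepsilon^{-1}))$.

When $n$ is a prime power, a $k$-wise independent schedule of length $T$ can be generated from $O(k\log(nT))$ bits by evaluating a random polynomial, as in [9]. So Theorem 1 gives a comparable seed length. What is new is that it holds for *every* $k$-wise independent schedule, that it controls $S_Tf$ in mean square, and that the amount of independence is sharp. For permutation matrices, limited independence does not suffice at all (Observation 8).

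Section 2 gives two simple examples. Theorem 1, Corollary 2 and Theorem 5 are proved in Section 3. The remaining results are proved in Section 4. We have not optimised the constants.

Two questions remain open. Our lower bounds use many spins, and we do not know whether constant $k$ suffices, at constant accuracy, for two-spin systems. Also, our upper bounds are $L^2$ statements. They do not transfer the sharper mixing bounds that come from entropy or coupling arguments.

## 2 Two examples

Both examples take $\pi$ uniform on $\{-1,1\}^n$ and $f(x)=\prod_{j\in J}x_j$, where $|J|=\lceil n/2\rceil$. A schedule given only for finitely many steps is continued with independent uniform sites.

### 2.1 Example where the accuracy is limited by the independence

**Observation 7** *For every $k$ there are a heat-bath system and a $k$-wise independent schedule with $\|\mathbb ES_{k+1}-P^{k+1}\|\ge3^{-k-1}$.*

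A heat-bath update maps $f$ to $0$ if the site is in $J$, and fixes $f$ otherwise. Let $\psi:[n]\to[-1,1]$ have mean zero and equal $1$ outside $J$. Give $(w_1,\dots,w_{k+1})$ the density $1-\prod_r\psi(w_r)$ with respect to the uniform distribution. This schedule is $k$-wise independent and always visits $J$, so $S_{k+1}f=0$. On the other hand, $P^{k+1}f=(\lfloor n/2\rfloor/n)^{k+1}f$.

### 2.2 Example where the updates are not positive

**Observation 8** *For even $n$ and every $k$ there are reversible updates and a $k$-wise independent schedule with $\|\mathbb ES_{k+1}-P^{k+1}\|\ge1$.*

Let $P^{[j]}$ flip the spin at $j$ deterministically; such updates also appear in [5, Observation 13]. Then $Pf=0$. Choose $(w_1,\dots,w_{k+1})$ uniformly among the sequences that visit $J$ an even number of times. This schedule is $k$-wise independent, and $S_{k+1}f=f$.

## 3 Convergence for $k$ of order $\log\log n$

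In this section $H$ is any finite-dimensional real inner-product space, and $P_1,\dots,P_n$ are symmetric operators on $H$ with eigenvalues in $[0,1]$. Put
$$P=\frac1n\sum_jP_j,\qquad Q_j=I-P_j,\qquad L=I-P,\qquad \Delta_j=L-Q_j,\qquad \mathcal E(x)=\langle x,Lx\rangle .$$
The $\Delta_j$ sum to zero. Since $Q_j^2\preceq Q_j\preceq nL$,
$$\frac1n\sum_j\|\Delta_jx\|^2\le\langle x,(L-L^2)x\rangle,\qquad |\langle u,\Delta_jx\rangle|\le2n\sqrt{\mathcal E(u)\mathcal E(x)} .\tag{1}$$

A function of the schedule has *degree at most $m$* if it is a sum of functions which each depend on at most $m$ terms. Write $\mathbb E_0$ for expectation under the fully independent schedule. For a $k$-wise independent schedule, $\mathbb E$ and $\mathbb E_0$ agree on functions of degree at most $k$.

As is usual in results on limited independence (see, for example, [4]), we approximate the quantity of interest by a function of low degree. We allow a source term, which is needed for Theorem 5.

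**Proposition 9** *Fix $g_0,\dots,g_T\in H$. Let $v_0=y_0=g_0$ and*
$$v_t=P_{w_t}v_{t-1}+g_t,\qquad y_t=Py_{t-1}+g_t,\qquad \Phi=\sum_{t=0}^{T-1}\mathcal E(y_t).$$
*Let $h\ge0$ and $i\ge1$ be integers, and put $m=h+i$ and $\Lambda=n^{13/2^i}$. There is an $H$-valued function $Y$ of degree at most $m$, with $\mathbb E_0Y=y_T$, such that every $(2m+6)$-wise independent schedule satisfies*
$$(\mathbb E\|v_T-Y\|^2)^{1/2}\le5\Lambda\sqrt{2^{-h}\Phi}.$$

If $v_T$ is expanded by degree, each degree carries at most half the energy of the one before. Truncating this expansion costs a factor polynomial in $n$, which would force $m$ to have order $\log n$. We therefore damp the higher degrees. This makes their contribution decay doubly exponentially, and the error it introduces costs no factor of $n$.

### 3.1 The damped expansion

Set
$$s_0=\dots=s_h=1,\qquad s_{h+r}=\Lambda^{-2^r}\quad(1\le r\le i).$$
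Let $Y^0_t=y_t$. For $1\le\ell\le m$ let $Y^\ell_0=0$ and
$$Y^\ell_t=(I-s_\ell L)Y^\ell_{t-1}+D^\ell_t,\qquad\text{where}\quad D^\ell_t=s_{\ell-1}\Delta_{w_t}Y^{\ell-1}_{t-1}.$$
The last formula also defines $D^{m+1}_t$, and we put $D^0_t=g_t$. By induction, $Y^\ell_t$ has degree at most $\ell$.

Under $\mathbb E_0$, for each $\ell\ge1$, the $D^\ell_t$ are martingale differences in $t$. So $Y_t=\sum_{\ell=0}^mY^\ell_t$ has mean $y_t$. We take $Y=Y_T$.

For $0\le\ell\le m$ the recursion can be rewritten as
$$Y^\ell_t=(I-s_\ell Q_{w_t})Y^\ell_{t-1}+D^\ell_t-D^{\ell+1}_t .$$
Summing over $\ell$ gives
$$Y_t=P_{w_t}Y_{t-1}+g_t+Q_{w_t}a_t-D^{m+1}_t,\qquad a_t=\sum_{\ell=h+1}^m(1-s_\ell)Y^\ell_{t-1}.$$
Hence $Y_T-v_T=\alpha_T-\beta_T$, where $\alpha_0=\beta_0=0$ and
$$\alpha_t=P_{w_t}\alpha_{t-1}+Q_{w_t}a_t,\qquad \beta_t=P_{w_t}\beta_{t-1}+D^{m+1}_t .\tag{2}$$

Define $\varphi_1=\Phi$ and $\varphi_{\ell+1}=s_\ell\varphi_\ell/2$.

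**Lemma 10** *For $1\le\ell\le m$, $\ \sum_{t=0}^{T-1}\mathbb E_0\,\mathcal E(Y^\ell_t)\le\varphi_\ell/s_\ell$.*

**Proof.** Let $d_\ell=\sum_{t=1}^T\mathbb E_0\|D^\ell_t\|^2$. By (1), $d_1\le\Phi$. We have
$$Y^\ell_t=\sum_{r\le t}(I-s_\ell L)^{t-r}D^\ell_r,$$
and martingale differences are orthogonal in every fixed quadratic form. Let $\psi\ge0$ be a function on $[0,1]$ with $\psi(0)=0$. Summing a geometric series in each eigenspace of $L$ gives
$$\sum_{t=0}^{T-1}\mathbb E_0\langle Y^\ell_t,\psi(L)Y^\ell_t\rangle\le d_\ell\sup_{0<\lambda\le1}\frac{\psi(\lambda)}{s_\ell\lambda(2-s_\ell\lambda)} .$$

For $\psi(\lambda)=\lambda-\lambda^2$ the supremum is at most $1/(2s_\ell)$. By (1), it follows that $d_{\ell+1}\le s_\ell d_\ell/2$, so $d_\ell\le\varphi_\ell$. For $\psi(\lambda)=\lambda$ the supremum is at most $1/s_\ell$, which proves the lemma. □

### 3.2 The effect of damping and of truncation

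From now on the schedule is $(2m+6)$-wise independent.

**Lemma 11** $(\mathbb E\|\alpha_T\|^2)^{1/2}\le\sum_{\ell=h+1}^m\sqrt{\varphi_\ell/s_\ell}$.

**Proof.** Convexity of the square, applied in each eigenspace of $P_j$, gives
$$\|P_jx+Q_ja\|^2\le\langle x,P_jx\rangle+\langle a,Q_ja\rangle\le\|x\|^2+\langle a,Q_ja\rangle .$$
So $\|\alpha_T\|^2\le\sum_t\langle a_t,Q_{w_t}a_t\rangle$. The right side has degree at most $2m+1$, and $a_t$ depends only on $w_1,\dots,w_{t-1}$. Its expectation is therefore $\sum_t\mathbb E_0\mathcal E(a_t)$. The triangle inequality and Lemma 10 complete the proof. □

**Lemma 12** $(\mathbb E\|\beta_T\|^2)^{1/2}\le204\,n^{9/2}\sqrt{s_m\varphi_m}$.

**Proof.** We may replace the terms after $w_T$ by independent uniform sites. Let $\Gamma_t$ be the least $g$ such that $w_{t+1},\dots,w_{t+g}$ include every site.

Fix the schedule and a unit vector $u_T$. For $1\le t\le T$ put $u_{t-1}=P_{w_t}u_t$ and $q_t=\langle u_t,Q_{w_t}u_t\rangle$. Then
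$$\|u_t-u_{t-1}\|^2\le q_t\le\|u_t\|^2-\|u_{t-1}\|^2 .$$
Put $q_{T+1}=1$, and $q_t=0$ for $t>T+1$, so that $\sum_tq_t\le2$. We claim that
$$\sqrt{\mathcal E(u_t)}\le\sum_{g=1}^{\Gamma_t}\sqrt{q_{t+g}}\qquad(1\le t\le T).\tag{3}$$
If $t+\Gamma_t>T$, the right side is at least 1 and the claim holds. Otherwise, for each site $j$ choose $s\in(t,t+\Gamma_t]$ with $w_s=j$. Then
$$\|Q_j^{1/2}u_t\|\le\|u_t-u_{s-1}\|+\|Q_j^{1/2}P_ju_s\|\le\sum_{r=t+1}^{s}\sqrt{q_r},$$
and averaging the squares over $j$ gives (3).

Let $B_t=s_m\sqrt{\mathcal E(Y^m_{t-1})}$. By (2), $\langle u_T,\beta_T\rangle=\sum_t\langle u_t,D^{m+1}_t\rangle$. Apply (1) and (3), and then Cauchy–Schwarz in $t$ for each $g$. The resulting bound does not involve $u_T$, so
$$\|\beta_T\|\le2\sqrt2\,n\sum_{g\ge0}\Big(\sum_{t=1}^T\mathbf 1[\Gamma_t>g]\,B_t^2\Big)^{1/2}.\tag{4}$$

For $g\ge1$, the event $\Gamma_t>g$ means that some site is missing from $w_{t+1},\dots,w_{t+g}$. Hence
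$$\mathbf 1[\Gamma_t>g]\le\Big(\frac ng\Big)^6\sum_{j=1}^n\Big(\sum_{r=1}^g\big(\mathbf 1[w_{t+r}=j]-\tfrac1n\big)\Big)^6 .$$
When a sixth power is expanded, only terms with at most three distinct indices have non-zero mean under $\mathbb E_0$. There are at most $3^6g^3$ such terms. So the right side has $\mathbb E_0$-mean at most $3^6n^7g^{-3}$.

The product of the right side with $B_t^2$ has degree at most $2m+6$, and the two factors depend on disjoint parts of the schedule. By Lemma 10,
$$\sum_t\mathbb E\big[\mathbf 1[\Gamma_t>g]B_t^2\big]\le3^6n^7g^{-3}\,s_m\varphi_m .$$
For $g=0$ the same sum is at most $s_m\varphi_m$. Now apply Minkowski's inequality to (4), using $1+27\sum_{g\ge1}g^{-3/2}<72$ and $144\sqrt2<204$. □

**Proof of Proposition 9.** For $1\le r\le i$ we have $\varphi_{h+r}=2^{1-r}\Lambda^{2-2^r}2^{-h}\Phi$. The bound in Lemma 11 is therefore
$$\Lambda\sqrt{2^{-h}\Phi}\,\sum_{r=1}^i2^{(1-r)/2}\le4\Lambda\sqrt{2^{-h}\Phi}.$$
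Since $\Lambda^{2^i}=n^{13}$, we also have $\sqrt{s_m\varphi_m}\le n^{-13}\Lambda\sqrt{2^{-h}\Phi}$. As $204\,n^{-17/2}<1$, the bound in Lemma 12 is at most $\Lambda\sqrt{2^{-h}\Phi}$. □

### 3.3 The bound in operator norm - proof of Theorem 1 and Corollary 2

Let $\|f\|=1$. Take $g_0=f$ and $g_t=0$ for $t\ge1$, so that $v_T=S_Tf$ and $y_T=P^Tf$. Then $\Phi\le1$, because $\lambda\sum_{t\ge0}(1-\lambda)^{2t}\le1$ for $\lambda\in(0,1]$. Choose
$$i=\lceil\lg\lg n\rceil+4,\qquad h=\lceil2\lg(20/\varepsilon)\rceil .$$
Then $\Lambda\le2$ and $2m+6\le k$. By Proposition 9, $Y$ is within $\varepsilon/2$ of $S_Tf$ in root mean square, under both $\mathbb E$ and $\mathbb E_0$.

Since $\mathbb EY=P^Tf$, the first assertion of Theorem 1 follows. Since $\mathbb E\|Y\|^2=\mathbb E_0\|Y\|^2$, we also have
$$(\mathbb E\|S_Tf\|^2)^{1/2}\le(\mathbb E_0\|S_Tf\|^2)^{1/2}+\varepsilon .$$
For $x$ of mean zero, $\frac1n\sum_j\|P_jx\|^2\le\langle x,Px\rangle\le(1-\gamma)\|x\|^2$. So $\mathbb E_0\|S_Tf\|^2\le(1-\gamma)^T$ for an observable $f$. This proves Theorem 1.

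For Corollary 2, take $\varepsilon=1/8$. The averaged operator of one block has norm at most $e^{-2}+\frac18<e^{-1}$ on functions of mean zero, and the operators of independent blocks multiply. The density of the point mass at $x$ is within $\pi(x)^{-1/2}$ of the constant 1. Total variation distance is at most the $L^2$ distance between densities, and the corollary follows.

**Remark.** The proof applies to any orthogonal projections, and in particular to the error in the Kaczmarz method for a consistent linear system with normalised rows. In that setting it gives the mean-square bound of Strohmer and Vershynin [13] for $k$-wise independent rows, with $k$ as in Theorem 1, up to an additive $\varepsilon$ in the relative root-mean-square error.

### 3.4 The bound on the averaging time - proof of Theorem 5

Let $f$ be an observable. Apply Proposition 9 to the reversed schedule $w_T,\dots,w_1$, with $g_0=0$ and $g_1=\dots=g_T=f$. Then
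$$v_T=\sum_{t=0}^{T-1}S_t^*f,\qquad y_t=\sum_{r=0}^{t-1}P^rf .$$
Diagonalising $P$ shows that $\|y_t\|\le1/\gamma$ and $\mathcal E(y_t)\le1/\gamma$. Thus $\Phi\le T/\gamma$.

Take $h=0$ and $i=\lfloor k/2\rfloor-3$, so that $\Lambda^2\le n^{300\cdot2^{-k/2}}$. Since $\mathbb EY=y_T$,
$$\Big\|\frac1T\sum_{t=0}^{T-1}\mathbb ES_t^*f\Big\|\le\frac1{\gamma T}+\frac{5\Lambda}{\sqrt{\gamma T}} .$$
This is less than $\frac12$ for $T=\lceil200\Lambda^2/\gamma\rceil$. An operator on the functions of mean zero has the same norm as its adjoint, so Theorem 5 follows.

## 4 Slow convergence for smaller $k$

We first reduce the problem to one about subspaces. We then construct suitable subspaces for any small family of words in which short segments have few letters in common.

For a subspace $V_j$ of a Euclidean space, let $\Pi_j$ denote the orthogonal projection onto $V_j^\perp$. Call $V_1,\dots,V_n$ *$\lambda$-separated*, where $0<\lambda\le1$, if
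$$\Big\|\sum_jx_j\Big\|^2\ge\lambda\sum_j\|x_j\|^2\qquad\text{whenever } x_j\in V_j .$$

### 4.1 From subspaces to spin systems

The Gaussian part of the next lemma is standard; see Amit [2].

**Lemma 13** *Let $V_1,\dots,V_n$ be non-zero and $\lambda$-separated, let $x\in V=\sum_jV_j$ be a unit vector, and let $T\ge1$. There are a heat-bath spin system with $\Omega=C^n$ and $\gamma\ge\lambda/n$, and an observable $f$, such that every sequence of $t\le T$ sites satisfies*
$$\|S_tf-f\|\le\|\Pi_{w_t}\cdots\Pi_{w_1}x-x\|+\tfrac1{50}.$$

**Proof.** The summation map from $\bigoplus_jV_j$ to $V$ is a bijection whose least singular value is at least $\sqrt\lambda$. The same is true of its adjoint, so $\sum_j(I-\Pi_j)\succeq\lambda I$ on $V$.

Let $\xi$ be a standard Gaussian vector in $V$, and write $\xi=\sum_j\xi_j$ with $\xi_j\in V_j$. Let $E_j$ be conditional expectation given $(\xi_i)_{i\ne j}$, or equivalently given $\Pi_j\xi$. Identify the Hermite polynomials of degree $r$ with the symmetric $r$-tensors. Then $E_j$ acts on them as $\Pi_j^{\otimes r}$. Since $I-\Pi_j^{\otimes r}\succeq(I-\Pi_j)\otimes I^{\otimes(r-1)}$ for $r\ge1$, every square-integrable $g$ satisfies
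$$\sum_j\|g-E_jg\|^2\ge\lambda\operatorname{Var}g .\tag{5}$$

For each $j$, take nested partitions of $V_j$ into $2^\nu$ cells of positive volume, for $\nu=1,2,\dots$, which together generate the Borel sets. Let the spin at $j$ be the index of the cell containing $\xi_j$. The resulting distribution is positive on all configurations.

Its heat-bath update at $j$ is the conditional expectation $E^\nu_j$ given the other cells. This conditions on less information than $E_j$ does, so $\|g-E_j^\nu g\|\ge\|g-E_jg\|$. By (5), $\gamma\ge\lambda/n$ for every $\nu$.

Let $f_\nu$ be the conditional expectation of $\langle x,\xi\rangle$ given all the cells, scaled to have norm one. By martingale convergence, $f_\nu\to\langle x,\xi\rangle$ in $L^2$ and $E_j^\nu\to E_j$ strongly. There are only finitely many sequences to consider, so a large enough $\nu$ works for all of them. □

### 4.2 Families of words with small overlaps

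Let $p$ be large and let $d\ge1$ be an integer. Put
$$m=10d+2,\qquad \ell=\lceil p^{1/10}\rceil .$$
Let $\mathcal F$ be a finite family of words over $[p]$, each indexed by the integers in $[-2m\ell,\,T+2m\ell]$. A *position* is a pair $(w,r)$, consisting of a member of $\mathcal F$ and an index. Its letter is $w_r$. We use the following terms.

- For $0\le t\le T$, the *window* of $(w,t)$ is the set of positions $(w,r)$ with $|r-t|\le m\ell$.
- For $1\le t\le T$, the position $(w,t)$ is *good* if the letters $w_r$ with $|r-t|\le2m\ell$ are distinct. Otherwise it is *bad*.
- The number of occurrences of $j$ among $w_1,\dots,w_T$ is $c_j=c_j(w)$.

Expectations in Sections 4.2–4.4 are over a uniform member of $\mathcal F$.

**Proposition 14** *Let $p$ be sufficiently large, with $2^m\le\sqrt{\lg p}$. Let $T=KRp$, where $R\ge1$ and $1\le K\le p^{2^{-m}/30}$. Suppose that $|\mathcal F|\,T\le p^d$ and that the following conditions hold.*

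*(A) In the union of any two windows, the number of positions exceeds the number of distinct letters by less than $m$.*

*(B) The expected number of bad positions in a word is at most $T/\ell^2$, and $\mathbb E\sum_jc_j^3\le8p(KR)^3$.*

*Then there are non-zero $\frac1{2R}$-separated subspaces $V_1,\dots,V_p$ and a non-zero $x\in\sum_jV_j$ such that*
$$\mathbb E\|\Pi_{w_t}\cdots\Pi_{w_1}x-x\|^2\le\tfrac1{200}\|x\|^2\qquad(0\le t\le T).$$

Condition (A) has two consequences. The union of two windows contains at most $m^2$ ordered pairs of distinct positions with equal letters. Also, no letter occurs more than $m$ times in succession among $w_1,\dots,w_T$.

The idea of the proof is as follows. An update at $j$ would normally remove the component of $x$ in $V_j$. We add a small, slowly moving vector that cancels this component just as $j$ comes up. The motion of that vector produces an error, which a second vector cancels, and so on for $m$ levels.

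Each level squares the size of the correction, which is why $2^m$ must be small compared with $\log p$. Each level also reduces the correlation between different windows by a power of $p$. After $m$ levels the remaining error is negligible, even when summed over the whole family.

### 4.3 The correcting vectors

Put
$$A=100m^2K^2,\qquad B=A\,\frac{p-\ell-1}{p-1},\qquad N_0=A,\qquad N_i=16N_{i-1}^2 .$$
Then $16N_m=(16A)^{2^m}$. For large $p$, the assumptions on $m$ and $K$ give $N_m\le\ell$ and $m^2\le\sqrt\ell$.

Define functions on the integers by
$$a(u)=a(-1-u)=\max(0,1-u/\ell)\quad(u\ge0),\qquad b(u)=a(u)\mathbf 1[u<0],$$
$$a'(u)=a(u)-a(u-1),\qquad b'(u)=a'(u)\mathbf 1[u<0].$$
All four vanish for $|u|>\ell$, and $|a'|,|b'|\le1/\ell$. We will use the identities
$$a(0)=1,\qquad a'(0)=b(0)=0,\qquad \sum_ua(u)=\ell+1,\qquad b(u)-b(u-1)=b'(u)-\mathbf 1[u=0].$$

Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. For a word $w$, start from the scalars $F^0_t=A$ and $G^0_t=0$. For $1\le i\le m$, define vectors in $(\mathbb R^p)^{\otimes i}$ by
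$$z^i_t=\sum_re_{w_r}\otimes\big(a(t-r)F^{i-1}_r+b(t-r)G^{i-1}_r\big),$$
$$\sigma^i_t=\sum_re_{w_r}\otimes\big(a'(t-r)F^{i-1}_r+b'(t-r)G^{i-1}_r\big),$$
$$F^i_t=\sqrt{N_i/\ell}\;\hat z^i_t,\qquad G^i_t=\sqrt{\ell/N_i}\;\sigma^i_t .$$
Here $\hat z^1_t=z^1_t-Be_{w_t}$, and $\hat z^i_t=z^i_t$ for $i\ge2$. Vectors at level $i$ depend only on letters within distance $i\ell$ of $t$. By construction,
$$z^i_t-z^i_{t-1}=\sigma^i_t-e_{w_t}\otimes G^{i-1}_t .\tag{6}$$

Let $H$ be the orthogonal sum of the $m$ tensor spaces and a further space with an orthonormal basis $(\zeta_{w,t})$, where $w\in\mathcal F$ and $0\le t\le T$. Put
$$Z_t=z^1_t+\dots+z^m_t+\zeta_{w,t},\qquad \delta_t=Z_t-Z_{t-1}.$$
When we compare positions $(w,t)$ and $(w',s)$, vectors with subscript $t$ are computed from $w$ and those with subscript $s$ from $w'$.

**Lemma 15** *We have $\|Z_t\|^2\le m\ell^2+1$ and $\|\delta_t\|^2\le5m$. If $(w,t)$ and $(w',s)$ have disjoint windows, then $|\langle G^m_t,F^m_s\rangle|\le p^{-d/2}$.*

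**Proof.** Call $G^i_t$ and $F^i_t/N_i$ the *normalised vectors* of level $i$. Since $\sqrt{N_i}=4N_{i-1}$, each of them has the form
$$\frac1{4\sqrt\ell}\sum_{|r-t|\le\ell}e_{w_r}\otimes\Big(\theta_r\frac{F^{i-1}_r}{N_{i-1}}+\theta'_rG^{i-1}_r\Big),\qquad|\theta_r|,|\theta'_r|\le1.\tag{7}$$
The vector $z^i_t/\sqrt{N_i\ell}$ also has this form.

Only pairs of terms with equal letters contribute to the squared norm of (7). By (A), there are at most $2\ell+1+m^2\le4\ell$ such pairs. By induction on $i$, all these vectors have norm at most 1. Since $N_i\le\ell$, it follows that $\|z^i_t\|\le\ell$ and $\|\sigma^i_t\|\le1$. This gives the bound on $Z_t$, and (6) gives $\|\delta_t\|^2\le4m+2\le5m$.

Now suppose that the two windows are disjoint. Let $\omega_i$ be the largest absolute inner product between normalised vectors of level $i$, one within distance $(m-i)\ell$ of $(w,t)$ and the other within that distance of $(w',s)$. Then $\omega_0=1$. By (A), at most $m^2$ pairs of terms in (7) contribute to such an inner product. Hence
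$$\omega_i\le\frac{m^2}{4\ell}\,\omega_{i-1}\le\ell^{-1/2}\omega_{i-1}.$$
Therefore $|\langle G^m_t,F^m_s\rangle|\le N_m\ell^{-m/2}\le\ell^{-5d}\le p^{-d/2}$. □

Let $\bar e=\frac1p\sum_je_j$ and $g_j=e_j-\bar e$, regarded as vectors at level 1. Let $U_j\subseteq H$ be spanned by $g_j$ and the increments $\delta_t$ at all positions $(w,t)$ with $1\le t\le T$ and $w_t=j$. The next lemma is the key cancellation.

**Lemma 16** *If $(w',s)$ is good and has letter $j$, then the orthogonal projection of $Z_s-Bg_j$ onto $U_j$ has squared norm at most $7m^4$.*

**Proof.** We compute the inner products of $Z_s-Bg_j$ with the vectors that span $U_j$.

At every position, $\langle\bar e,Z_t\rangle=A(\ell+1)/p$. So every $\delta_t$ is orthogonal to $\bar e$. Since $(w',s)$ is good, $\langle e_j,Z_s\rangle=A$. The choice of $B$ now gives
$$\langle g_j,Z_s-Bg_j\rangle=0 .\tag{8}$$

Next consider $\delta_s$. The windows of $s-1$ and $s$ each consist of distinct letters, so they differ only by a relabelling of the alphabet. Hence $\|Z_s\|=\|Z_{s-1}\|$. Also $\langle\delta_s,e_j\rangle=Aa'(0)=0$. Therefore
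$$\langle\delta_s,Z_s-Bg_j\rangle=\langle\delta_s,Z_s\rangle=\tfrac12\|\delta_s\|^2\le\tfrac52m .\tag{9}$$

Now let $(w,t)$ be any other position with letter $j$. Its window is disjoint from that of $(w',s)$, because $(w',s)$ is good. The only term of $z^i_s$ whose first tensor factor is $e_j$ is $e_j\otimes F^{i-1}_s$. So (6), together with $G^0=0$, gives
$$\langle z^i_t-z^i_{t-1},\hat z^i_s\rangle=\langle G^i_t,F^i_s\rangle-\langle G^{i-1}_t,F^{i-1}_s\rangle\qquad(1\le i\le m).$$
The sum over $i$ telescopes, and the vectors $\zeta$ contribute nothing. By Lemma 15,
$$|\langle\delta_t,Z_s-Bg_j\rangle|=|\langle G^m_t,F^m_s\rangle|\le p^{-d/2}.\tag{10}$$
There are at most $p^d$ such positions. So the squares of the inner products in (9) and (10) sum to at most $7m^2$.

Finally, write a unit vector of $U_j$ as $u=\theta g_j+\sum\theta_{w,t}\delta_t$. Set $\theta_{w,t}=0$ at positions not appearing in this sum. The coefficient of $\zeta_{w,t}$ in $u$ is $\theta_{w,t}-\theta_{w,t+1}$. Thus $\theta_{w,t}$ is the sum of these coefficients from $t$ to the end of the current run of the letter $j$. Runs have length at most $m$, so $\sum\theta_{w,t}^2\le m^2$. By (8) and Cauchy–Schwarz, $\langle u,Z_s-Bg_j\rangle^2\le7m^4$. □

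### 4.4 The subspaces - proof of Proposition 14

Let $\kappa=R^{-1/2}$. We work in $H^{p+1}$ and write its elements as $(z;y_1,\dots,y_p)$. Define
$$V_j=\{(u;0,\dots,0,\kappa u,0,\dots,0):u\in U_j\},$$
where $\kappa u$ is in the place of $y_j$. Discarding the first component of a sum shows that these subspaces are $\kappa^2/(1+\kappa^2)$-separated, and hence $\frac1{2R}$-separated. Put
$$x=-\frac B\kappa\,(0;g_1,\dots,g_p).$$
Since $\sum_jg_j=0$, we have $x\in\sum_jV_j$. For large $p$,
$$\|x\|^2=B^2R(p-1)\ge\tfrac12A^2Rp .\tag{11}$$

For a word $w$, define an approximate trajectory $X_t=(Z_t;y_{1,t},\dots,y_{p,t})$ by
$$y_{j,t}=-\frac B\kappa\,g_j+\kappa\sum_{1\le r\le t,\ w_r=j}\delta_r .$$
Let $\eta_t=X_t-\Pi_{w_t}\cdots\Pi_{w_1}x$ be its error.

Write $j=w_t$. Since $X_t-X_{t-1}\in V_j$, we have $\Pi_jX_t=\Pi_jX_{t-1}$, and so
$$\eta_t=(I-\Pi_j)X_t+\Pi_j\eta_{t-1}.$$
The two terms are orthogonal, and $\|\eta_0\|=\|Z_0\|$. It follows that
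$$\|\eta_t\|^2\le\|Z_0\|^2+\sum_{s=1}^T\|(I-\Pi_{w_s})X_s\|^2 .\tag{12}$$

If $w_s=j$, then $\|(I-\Pi_j)X_s\|$ is at most the norm of the projection onto $U_j$ of
$$Z_s+\kappa y_{j,s}=(Z_s-Bg_j)+\kappa^2\sum_{1\le r\le s,\ w_r=j}\delta_r .$$
The projection of the first term has squared norm at most $7m^4$ at a good position, by Lemma 16. At a bad position it is at most $3m\ell^2$, by Lemma 15 and the bound $B\le\ell$. The second term has squared norm at most $5mc_j^2/R^2$.

By (B), the sum in (12) therefore has expectation at most
$$14m^4T+6mT+10mR^{-2}\cdot8p(KR)^3\le15m^4K^2T .$$
Since $\|Z_0\|^2\le2mT$, we obtain $\mathbb E\|\eta_t\|^2\le16m^4K^2T$.

Condition (B) and Jensen's inequality give $\mathbb E\sum_jc_j^2\le4p(KR)^2$. Hence
$$\mathbb E\|X_t-x\|^2\le2mT+\frac{5m}R\,\mathbb E\sum_jc_j^2\le m^4K^2T .$$
By the triangle inequality and (11),
$$\frac{\mathbb E\|\Pi_{w_t}\cdots\Pi_{w_1}x-x\|^2}{\|x\|^2}\le\frac{25m^4K^2T}{A^2Rp/2}=\frac{50m^4K^3}{A^2}\le\frac1{200}.$$
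This proves Proposition 14. □

### 4.5 A $k$-wise independent family - proof of Theorem 3 and Corollary 4

Choose a prime $p$ with $n/2\le p\le n$, and identify $[p]$ with $\mathbb F_p$. Take $d=3k+3$, so that $m=30k+32\le41k$. For large $n$ we have $2^m\le\sqrt{\lg p}$. Take
$$R=1,\qquad T=\lfloor p^{1+2^{-m}/30}\rfloor,\qquad K=T/p .$$
Since $n^{2^{-m}}\ge2^{\sqrt{\lg n}}$, for large $n$ we have $T\ge n^{1+2^{-m-6}}\ge n^{1+2^{-50k}}$.

The words have at most $p^2$ indices. For each index $r$, choose $\mu_r\in\mathbb F_p^{3k+1}$ and $\nu_r\in\mathbb F_p$ independently and uniformly. Let $\mathcal F$ consist of the words
$$w_r(v)=\mu_r\cdot v+\nu_r,\qquad v\in\mathbb F_p^{3k+1}.$$
Then $|\mathcal F|\,T\le p^d$. We show that, with high probability, this family is $k$-wise independent and satisfies (A).

Any given $k$ of the $\mu_r$ are linearly dependent with probability at most $p^{k-(3k+1)}$. There are at most $p^{2k}$ choices of them. So, with probability at least $1-1/p$, every $k$ of them are linearly independent. In that case a uniform member of $\mathcal F$ is $k$-wise independent over $[p]$.

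Fix two windows, and let $M\le4m\ell+2$ be the size of their union. For $v\ne v'$ the pair $(w_r(v),w_r(v'))$ is uniform on $\mathbb F_p^2$, and different indices are independent. So the $M$ letters are independent and uniform. The probability that at least $m$ of them repeat an earlier one is at most $(M^2/p)^m\le p^{-m/2}$. There are at most $4p^{2d}$ pairs of windows, so (A) holds with probability $1-o(1)$.

Fix a family with both properties. By pairwise independence, each position is bad with probability at most $(4m\ell+1)^2/p\le\ell^{-2}$. By 3-wise independence, $\mathbb Ec_j^3\le K^3+3K^2+K\le5K^3$. So (B) holds, and Proposition 14 supplies $V_1,\dots,V_p$ and $x$.

For $p<j\le n$, let $V_j$ be a new line orthogonal to all the other subspaces. The enlarged family is still $\frac12$-separated, and the new projections act as the identity on $V_1+\dots+V_p$.

Define the first $T$ terms of a schedule on $[n]$ as follows. Choose a uniform word of $\mathcal F$. At each step, independently with probability $p/n$, use the next unused letter of $w_1,w_2,\dots$. Otherwise use an independent uniform site greater than $p$. Conditioning on which steps use the word shows that this schedule is $k$-wise independent over $[n]$.

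The first $t\le T$ steps act on $x$ as a prefix of the word, whose length is independent of the word. So the bound of Proposition 14 applies to them. Lemma 13 now gives the system and the observable, since $(200^{-1/2}+\frac1{50})^2<\frac1{100}$. This proves Theorem 3.

The upper bound in Corollary 4 is Theorem 1. For the lower bound, Observation 7 gives $k^*(n,\varepsilon)\ge\log_3\varepsilon^{-1}-1$. For large $n$, also apply Theorem 3 with $k=\lfloor\frac1{100}\lg\lg n\rfloor$ and $t=\lfloor n^{1+2^{-50k}}\rfloor$. Then
$$\|\mathbb ES_tf\|\ge\tfrac9{10},\qquad \|P^tf\|\le e^{-t/(2n)}=o(1),$$
so $k^*(n,\varepsilon)>k$. Together with $k^*\ge1$, these two bounds prove the corollary.

### 4.6 A typical fixed sequence - proof of Theorem 6

Take $p=n$, $d=a$ and $T=n^a$. Then $m=10a+2\le11a$, so $2^m\le\sqrt{\lg n}$. Take $K=n^{2^{-m}/30}$ and $R=n^{a-1}/K$. Let $\mathcal F$ consist of a single uniformly random word.

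The union bound of Section 4.5 shows that (A) holds with probability $1-o(1)$. The expected number of bad positions is at most $T(4m\ell+1)^2/n=o(T/\ell^2)$. Since $T/n\ge n$, the Chernoff bound shows that, with probability $1-o(1)$, every $c_j$ is at most $2T/n=2KR$. So (B) also holds with probability $1-o(1)$.

For any word satisfying (A) and (B), Proposition 14 and Lemma 13 give a heat-bath system and an observable with $\|S_tf-f\|\le\frac1{10}$ for all $t\le T$. For large $n$, its relaxation time satisfies
$$\gamma^{-1}\le2Rn=2T/K\le n^{a-2^{-m-6}}\le n^{a-2^{-14a}} .$$
This proves Theorem 6.
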